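# Complementary sampling in surface functional models: minimax rates and root-n estimation from one slice per subject

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a surface functional model, subject $i$ is measured on its own random grid of $N_i$ times and $M_i$ locations. We determine the minimax integrated squared risk for the mean, up to logarithmic factors, for every array $(N_i,M_i)$ and all dimensions $p$ and $q$ of the two domains. The mean is Hölder smooth, and the subject effects are mean-square Hölder of orders $r_1,r_2\le1$, not exceeding those of the mean. The design densities are bounded above and below. They are assumed known, unless the mean satisfies an additional smoothness condition. The answer shows that sampling designs can complement each other. Suppose that half of the $n$ subjects are seen at a single time and the others at a single location. Neither half admits a root-$n$ estimator, however many measurements are taken. Together, with enough measurements per subject, they admit one if $4r_1r_2>pq$, and they admit none if $4r_1r_2<pq$. We obtain the exact rates in both cases. For twice differentiable means on the square, no weighting of subjects lets the local linear smoother achieve this gain. With fourth moments, known densities and two densely measured slices per subject, $4r_1r_2>pq$ also yields root-$n$ estimation of the covariance function and of eigenfunctions with separated eigenvalues.

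*AMS subject classifications:* primary 62G05; secondary 62C20, 62G20, 62H25.

*Keywords:* Complementary designs; Minimax rate; Phase transition; Surface functional data; Weighting schemes.

## 1. Introduction

How the accuracy of a mean estimator depends on the sampling frequency is a basic question of functional data analysis. For curves, the passage from nonparametric to root-$n$ rates was described by Li and Hsing [15], Cai and Yuan [5] and Zhang and Wang [23]; see [2, 14] for multivariate domains and [22] for principal components. When the numbers of observations differ between subjects, the usual remedy is to give each subject a weight. Zhang and Wang [24] optimized these weights, and Gupta and Sriperumbudur [11] recently gave upper and lower bounds under general weights.

Many studies sample two domains, and do so very unequally. An imaging visit covers many locations at one time, whereas a sensor covers many times at one location. Repeated functional observations and related models were studied in [6, 16]. Chen, Hu and Zhu [7] introduced the surface functional model, in which every subject has its own grid of $N_i$ times and $M_i$ locations. They analyzed a local linear smoother under three weighting schemes and, under balance conditions on $(N_i,M_i)$, divided the designs into nine regimes. Their smoother is root-$n$ consistent only when both domains are densely sampled. For complete profiles recorded at a bounded number of times, Patilea and Saidi [18] proved that the one-dimensional nonparametric rate is minimax over their class.

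These results leave open the question behind the weighting schemes: how much information does a collection of differently sampled subjects contain, and how should it be combined? We answer it for Hölder means and mean-square Hölder subject effects of orders $r_1,r_2\le1$ (Assumption 1). The design densities are known except in (c). Our contributions are as follows.

(a) We give an explicit formula for the minimax risk, valid up to a factor $\log^2n$ for every array $(N_i,M_i)$, every noise level in $[0,1]$ and all dimensions $p,q$ (Theorem 1).

(b) We find the exact rate when comparable numbers of subjects are seen at one time only and at one location only, with $m$ noisy measurements each (Theorem 2). One boundary case is determined only up to a logarithm. If $4r_1r_2>pq$, this design is rate optimal among all grid designs with $m$ measurements per subject. In the setting of [7], with $m\ge n^{1/2}$, its squared risk is of order $n^{-1}$. Each cohort alone is limited to $n^{-4/5}$, and so is the local linear smoother under any subject weights.

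(c) If the mean is sufficiently smooth, the integrated rates for the mean are attained without knowing the design densities, which need no smoothness (Theorem 3).

(d) Covariance estimation and principal components were left for future study in [7]. Under fourth moments and $4r_1r_2>pq$, we show that two densely measured slices per subject give root-$n$ rates for the covariance and for eigenfunctions with separated eigenvalues. When $r_1<p$ and $r_2<q$, we also show that the reverse strict inequality rules out this rate for the covariance (Theorem 4).

The mechanism is simple. Consider the part of the mean that varies at scale $h$ in time and $g$ in space. A spatial profile must be smoothed across subjects in time, which costs a factor $h^{-p}$. However, contrasts within the profile reduce the subject effect to size $g^{r_2}$. Profiles therefore estimate this part with variance $h^{-p}g^{2r_2}/n$, and single-site series estimate it with variance $g^{-q}h^{2r_1}/n$. The smaller of the two is summable over dyadic scales exactly when $4r_1r_2>pq$. To exploit this, the weight of a subject must depend on $(h,g)$.

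Several ideas used here have antecedents. Hall and Yatchew [13] showed that separate data on derivatives can give root-$n$ rates in regression. In our model no derivative is observed, and contrasts within subjects play that role. Blending interpolation [10] reconstructs one surface from two families of lines, and multi-index Monte Carlo [12] treats each mixed difference separately. Tensor bases with independent scales appear in [17]. Within-subject correlation is used in kernel regression in [20], and control variates are used for functional means in [14]. A rate gain from combining two samples, by a different mechanism, is studied in [21]. To our knowledge, the risk formula and the complementarity in (b) and (d) are new.

Section 2 constructs the estimator, and Section 3 contains the theorems and their proofs. Section 4 gives examples and Section 5 concludes. Three lemmas are proved in Appendix A.

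## 2. Methodology

Let $x=(t,s)\in[0,1]^p\times[0,1]^q$. Following [7], we observe the design points and
$$
Y_{ijk}=Z_i(T_{ij},S_{ik})+\epsilon_{ijk},\qquad Z_i=\mu+U_i, \tag{1}
$$
for $i\le n$, $j\le N_i$ and $k\le M_i$. Here $n\ge2$, and the $N_i,M_i$ are arbitrary positive integers. The $U_i$ are copies of a centered field $U$ with covariance function $R$. Times and locations have densities $f_T$ and $f_S$. The estimator uses the smoothness orders $\alpha_1,\alpha_2$ of $\mu$, the orders $r_1,r_2$ of $U$, and a bound $\sigma^2$ on the error variance; see Assumption 1.

Let $\mathbb D=\{1,1/2,1/4,\dots\}$ and fix an integer $d\ge\max(\alpha_1,\alpha_2)$. For $h\in\mathbb D$, let $\mathcal V_h$ consist of the functions on $[0,1]^p$ that are polynomials of degree at most $d$ on each dyadic cube of side $h$. Put $\mathcal W_1=\mathcal V_{1/2}$, and $\mathcal W_h=\mathcal V_{h/2}\ominus\mathcal V_h$ for $h<1$. As in [1], an orthonormal basis of $\mathcal W_h$ is obtained by rescaling a fixed finite family to the dyadic cubes of side $h$. Each element $\psi$ is supported in one such cube $Q$, is $O(h^{-p/2})$, and has integral zero if $h<1$.

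The same construction in space gives functions $\phi$ supported in cubes $P$ of side $g\in\mathbb D$. The products $e=\psi\otimes\phi$ form *block* $(h,g)$, which has $O(h^{-p}g^{-q})$ elements.

Consider one subject and drop the index $i$. Write $\tilde\psi=\psi/f_T$ and $\tilde\phi=\phi/f_S$. The plain estimator of $\langle\mu,e\rangle$ is
$$
X^0=\frac1{NM}\sum_{j,k}\tilde\psi(T_j)\tilde\phi(S_k)Y_{jk}.
$$
For $\delta\in\mathbb D$ with $\delta\ge h$, let $Q_\delta$ be the dyadic cube of side $\delta$ containing $Q$, and put $\chi=\delta^{-p}1_{Q_\delta}/f_T$. If $N\ge2$ and $h<1$, we may instead use the *time contrast*
$$
X^{T,\delta}=\frac1{N(N-1)M}\sum_{j\ne l}\sum_k\tilde\psi(T_j)\chi(T_l)\tilde\phi(S_k)(Y_{jk}-Y_{lk}).
$$
The *location contrast* $X^{S,\eta}$, for $\eta\ge g$, is defined symmetrically.

To choose among these statistics, set $a=Nh^p$, $b=Mg^q$ and
$$
v(w)=\frac{w^2(1+a)(1+b)+\sigma^2}{ab},\qquad
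\pi_T(\delta)=1\wedge(N-1)\delta^p,\qquad \pi_S(\eta)=1\wedge(M-1)\eta^q .
$$
The *information* of the subject about block $(h,g)$ is
$$
J(h,g;N,M)=\max\left\{\frac1{v(1)},\ \max_{\delta\in\mathbb D,\,\delta\ge h}\frac{\pi_T(\delta)}{v(\delta^{r_1})},\ \max_{\eta\in\mathbb D,\,\eta\ge g}\frac{\pi_S(\eta)}{v(\eta^{r_2})}\right\}. \tag{2}
$$
The three entries correspond to $X^0$, $X^{T,\delta}$ and $X^{S,\eta}$. Let $X_{ie}$ be the statistic attaining the maximum for subject $i$, with ties resolved in favor of $X^0$. A time contrast can be selected only if $N\ge2$ and $h\le\delta<1$, and similarly in space, so $X_{ie}$ is well defined.

With $J_i=J(h,g;N_i,M_i)$, define
$$
V(h,g)=\Big(\sum_{i=1}^nJ_i\Big)^{-1},\qquad B(h,g)=h^{\alpha_1}\wedge g^{\alpha_2}.
$$
For $\tau\in(0,1]$, our estimator is
$$
\hat\mu_\tau=\sum_{(h,g):\,B(h,g)\ge\tau}\ \sum_{e\in\text{block }(h,g)}\hat c_e\,e,\qquad
\hat c_e=V(h,g)\sum_{i=1}^nJ_iX_{ie}. \tag{3}
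$$

## 3. Theoretical results

We write $|\cdot|$ for the maximum norm on vectors and $\|\cdot\|$ for the $L^2$ norm of a function. For a random variable, $\|\cdot\|_\nu$ is the $L^\nu$ norm. The constants in $\lesssim$ and $\asymp$ depend only on $p,q,d$, the smoothness orders and the constant $c_f$ below. We put
$$
\beta=p/\alpha_1+q/\alpha_2 .
$$

### 3.1. Minimax risk under arbitrary designs

The Hölder norm of order $\alpha$ is the maximum of the supremum norms of all derivatives of order less than $\alpha$ and of the Hölder seminorms of the highest of these derivatives.

**Assumption 1.**

(A) The $T_{ij}$, $S_{ik}$, $U_i$ and $\epsilon_{ijk}$ are mutually independent, and $c_f^{-1}\le f_T,f_S\le c_f$.

(B) $\mu$ belongs to the class $\mathcal M$ of functions whose sections $\mu(\cdot,s)$ and $\mu(t,\cdot)$ all have Hölder norm at most one, of orders $\alpha_1$ and $\alpha_2$ respectively.

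(C) $U$ is measurable and centered, $\|U(x)\|_2\le1$, and
$$
\|U(t,s)-U(t',s')\|_2^2\le|t-t'|^{2r_1}+|s-s'|^{2r_2},
$$
where $0<r_1\le1\wedge\alpha_1$ and $0<r_2\le1\wedge\alpha_2$.

(D) The errors are identically distributed and centered, with variance at most $\sigma^2\in[0,1]$.

**Remark 1.** Changing the radii in (B) and (C) affects only constants. Up to these radii, Assumptions (B4) and (B5) of [7] give $\alpha_1=\alpha_2=2$ and $r_1=r_2=1$. The Brownian sheet has $r_1=r_2=1/2$. Neither separability nor Gaussianity is assumed.

For fixed densities, let $\mathcal R=\inf_{\hat\mu}\sup \mathrm E\|\hat\mu-\mu\|^2$, where the supremum is over (B)–(D).

**Proposition 1.** *Under Assumption 1,*
$$
\mathrm E\|\hat\mu_\tau-\mu\|^2\lesssim\tau^2+\sum_{B\ge\tau}V(h,g),\qquad
\sup_x\mathrm E\{\hat\mu_\tau(x)-\mu(x)\}^2\lesssim\tau^2+\Big\{\sum_{B\ge\tau}V(h,g)^{1/2}\Big\}^2. \tag{4}
$$

**Proof.** Apply Lemma 1 to $F=Z_i$. It shows that $\hat c_e$ is unbiased for $\langle\mu,e\rangle$ and that
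$$
\operatorname{Var}(\hat c_e)\lesssim V^2\sum_iJ_i^2\,\frac{h^pg^q}{J_i}=h^pg^qV .
$$
The retained blocks span a tensor product of piecewise polynomial spaces whose mesh sizes satisfy $h_0^{\alpha_1}<\tau$ and $g_0^{\alpha_2}<\tau$. The projections on the two factors are local, are bounded in the supremum norm and reproduce polynomials. Taylor's formula in each variable therefore shows that the projection $\Pi_\tau$ on this span satisfies
$$
\sup_x|\mu(x)-\Pi_\tau\mu(x)|\lesssim\tau. \tag{5}
$$
Parseval's identity gives the first bound. At any $x$, only $O(1)$ functions of each block are nonzero, and they are $O\{(h^pg^q)^{-1/2}\}$. Minkowski's inequality gives the second bound. □

**Theorem 1** (Minimax risk). *Under Assumption 1, let*
$$
\rho=\max_{h,g\in\mathbb D}\ \min\{B(h,g)^2,\ V(h,g)\}.
$$
*For every array $(N_i,M_i)_{i\le n}$ and every $\sigma\in[0,1]$,*
$$
\frac{\rho}{\log^2n}\lesssim\mathcal R\lesssim\rho\log^2n .
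$$

**Proof.** We have $J(1,1;N,M)=1/v(1)\le1$, so $\rho\ge1/n$. Only finitely many blocks have $B^2\ge1/n$, so the maximum is attained.

*Step 1: the upper bound.* If $\rho>1/2$, use the zero estimator. Otherwise take $\tau^2=2\rho$. Every retained block has $B^2>\rho$, hence $V\le\rho$. There are $O(\log^2n)$ such blocks, and (4) applies.

*Step 2: a least favorable subject effect.* Fix $(h,g)$ attaining $\rho$. Let $w_0$ be the largest element of $\mathbb D$ not exceeding $h^{r_1}\wedge g^{r_2}$. Put $\Omega=\{w\in\mathbb D:w\ge w_0\}$ and $\ell=\#\Omega$. Since $w_0\ge B/2\ge n^{-1/2}/2$, we have $\ell\lesssim\log n$.

For $w\in\Omega$, let $\delta_w$ be the smallest $\delta\in\mathbb D$ with $\delta\ge h$ and $\delta^{r_1}\ge w$. Let $\Psi_Q$ and $\Phi_P$ be the functions of Lemma 2. For each dyadic cube $Q'$ of side $\delta_w$, set
$$
G_{w,Q'}=\Psi_{Q'}\ \text{ if }\delta_w=h,\qquad G_{w,Q'}=\{1-\operatorname{dist}(\cdot,Q')/\delta_w\}_+\ \text{ if }\delta_w>h .
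$$
Define $\eta_w$ and $H_{w,P'}$ in the same way in space. With independent standard normal variables $\xi$, let
$$
U=c_0\,\ell^{-1/2}\sum_{w\in\Omega}w\sum_{Q',P'}\xi_{w,Q',P'}\;G_{w,Q'}\otimes H_{w,P'} .
$$
For each $w$ the supports have bounded overlap. The term indexed by $w$ thus has variance $O(1)$, and its mean-square increments are at most a constant times
$$
w^2\{(1\wedge|t-t'|/\delta_w)^2+(1\wedge|s-s'|/\eta_w)^2\}\le|t-t'|^{2r_1}+|s-s'|^{2r_2}.
$$
Hence (C) holds for a small constant $c_0$. We take the errors to be $\mathcal N(0,\sigma^2)$.

*Step 3: the divergence for one subject.* Let $f=A\,\Psi_Q\otimes\Phi_P$, where $Q$ and $P$ have sides $h$ and $g$. Let $\mathcal K(f)$ be the conditional divergence defined in Lemma 3. We claim that
$$
\mathrm E\,\mathcal K(f)\lesssim A^2\ell^2J(h,g;N,M). \tag{6}
$$

Let $n_Q$ and $n_P$ count the subject's times in $Q$ and locations in $P$. If $n_Qn_P=0$, the divergence vanishes. Say that time is *crowded at $w$* if $\delta_w>h$ and the concentric triple of $Q_{\delta_w}$ contains at least two of the subject's times. Define crowding in space likewise. Call $w$ *free* if neither domain is crowded at $w$. Then $w_0$ is free. Let $W$ be the largest free element of $\Omega$.

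Suppose that $w$ is free and $n_Qn_P>0$, and write $G=G_{w,Q_{\delta_w}}$. Either $G=\Psi_Q$, or the support of $G$ contains exactly one time $T_j$, which lies in $Q$. In the second case, $\Psi_Q=\Psi_Q(T_j)G$ at all of the subject's times. The same holds in space. On the subject's grid, $f$ therefore equals one of the products $G_{w,Q'}\otimes H_{w,P'}$ times a number of modulus at most $A$. The two bounds of Lemma 3 give
$$
\mathcal K(f)\lesssim A^2\ell\,\min\left\{\frac{1\{n_Qn_P>0\}}{W^2},\ \frac{n_Qn_P}{\sigma^2}\right\}. \tag{7}
$$
When $\sigma=0$, the second entry is omitted here and below.

We bound the expectation of this minimum on each event $\{W=w\}$, using
$$
\min\{(a\wedge1)(b\wedge1)/w^2,\ ab/\sigma^2\}\asymp1/v(w).
$$
For $w=1$ the expectation is $O\{1/v(1)\}$. For $w<1$, one of the domains is crowded at $2w$. By symmetry, it suffices to treat the event $\mathcal E$ that time is crowded there.

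Put $\delta=\delta_{2w}>h$. By minimality $(\delta/2)^{r_1}<2w$, so $w>\delta^{r_1}/4$. Summing over the time that falls in $Q$ gives
$$
\mathrm E(n_Q1_{\mathcal E})\lesssim a\,\pi_T(\delta),\qquad \Pr(n_Q>0,\ \mathcal E)\lesssim(a\wedge1)\pi_T(\delta).
$$
The second bound follows from the first when $a\le1$. When $a>1$, it holds because then $\pi_T(\delta)\ge1/2$. The locations are independent of the times, with $\mathrm En_P\lesssim b$ and $\Pr(n_P>0)\lesssim b\wedge1$. The expectation of the minimum in (7) on $\{W=w\}\cap\mathcal E$ is therefore at most a constant times
$$
\pi_T(\delta)/v(\delta^{r_1})\le J .
$$
Summing over the $\ell$ values of $w$ proves (6).

*Step 4: the lower bound.* Take $A^2=c\min(B^2,V/\ell^2)$ with $c$ small, and consider the functions $A\Psi_Q\otimes\Phi_P$ for all cubes of sides $h$ and $g$. By Lemma 2, their subsums lie in $\mathcal M$ and their squared norms add up to the order $A^2$. By (6), $\sum_i\mathrm E\mathcal K_i(f)\le1$ for each of them. Lemma 3 gives $\mathcal R\gtrsim A^2\gtrsim\rho/\log^2n$. □

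### 3.2. Complementary designs

Call a subject a *snapshot* subject if $(N_i,M_i)=(1,m)$, and a *monitored* subject if $(N_i,M_i)=(m,1)$. Define
$$
\theta_1=\frac p{p+2r_1},\quad \theta_2=\frac q{q+2r_2},\quad \theta=\theta_1+\theta_2,\quad
\gamma=\min\Big\{\frac{p+2r_1}{\alpha_1},\frac{q+2r_2}{\alpha_2}\Big\}.
$$
Then $\theta-1$ has the sign of $pq-4r_1r_2$. Let
$$
\kappa_n=\begin{cases}n^{-1},&4r_1r_2>pq,\\ n^{-1}\log n,&4r_1r_2=pq,\\ n^{-2/\{2+\gamma(\theta-1)\}},&4r_1r_2<pq.\end{cases}
$$

**Theorem 2** (Complementarity). *Let Assumption 1 hold with $\sigma=1$, and let $m\ge1$ be arbitrary.*

*(i) Suppose that there are $n_1\ge n/3$ snapshot subjects and $n_2=n-n_1\ge n/3$ monitored subjects. Then*
$$
\mathcal R\asymp\kappa_n+(nm)^{-2/(2+\beta)}. \tag{8}
$$
*In the case $\theta=1$, the lower bound requires $r_1,r_2<1$; without this restriction it holds with $n^{-1}$ in place of $\kappa_n$. The upper bound is attained by (3). If $\theta\ne1$, it also holds for the pointwise mean squared error, uniformly in $x$.*

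*(ii) If all subjects are snapshot subjects, then $\mathcal R\gtrsim n^{-2/(2+p/\alpha_1)}$. If all are monitored, then $\mathcal R\gtrsim n^{-2/(2+q/\alpha_2)}$.*

**Proof.** *Step 1: the upper bound.* Put $\Lambda_1=h^{-p}g^{2r_2}$, $\Lambda_2=g^{-q}h^{2r_1}$ and $\Lambda=\Lambda_1\wedge\Lambda_2$. A snapshot subject has $a=h^p\le1$. If $b\ge2$, then $\pi_S(g)=1$ and $v(g^{r_2})\lesssim\Lambda_1+1/(ab)$. If $b<2$, then $v(1)\lesssim1/(ab)$. In both cases
$$
1/J(h,g;1,m)\lesssim\Lambda_1+(mh^pg^q)^{-1}. \tag{9}
$$
The symmetric bound holds for a monitored subject, and so
$$
nV(h,g)\lesssim\Lambda+(mh^pg^q)^{-1}. \tag{10}
$$

Let $y_1=h^{-(p+2r_1)}$ and $y_2=g^{-(q+2r_2)}$. Then
$$
\Lambda_1=y_1^{\theta_1}y_2^{\theta_2-1},\qquad \Lambda_2=y_1^{\theta_1-1}y_2^{\theta_2}. \tag{11}
$$
For $y_1\le y_2$ we have $\Lambda=y_1^{\theta-1}(y_1/y_2)^{1-\theta_2}$. The sum over such $y_2$ is geometric and is $O(y_1^{\theta-1})$. The case $y_2\le y_1$ is symmetric. On the retained blocks, $y_1\wedge y_2\le\tau^{-\gamma}$. Hence
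$$
\sum_{B\ge\tau}\Lambda\lesssim\begin{cases}1,&\theta<1,\\ 1+\log(1/\tau),&\theta=1,\\ \tau^{-\gamma(\theta-1)},&\theta>1.\end{cases}
$$
The second term of (10) sums to $O(\tau^{-\beta}/m)$. Taking $\tau^2$ to be the minimum of one and the right side of (8) proves the upper bound. For $\theta\ne1$, the sums of square roots in (4) are also geometric, which gives the pointwise bound.

*Step 2: the measurement error term.* Take $U=0$ and standard normal errors. Choose $h,g$ with $h^{\alpha_1}\asymp g^{\alpha_2}\asymp(nm)^{-1/(2+\beta)}$, and let $A=cB(h,g)$. For $f=A\Psi_Q\otimes\Phi_P$, we have $\sum_i\mathrm E\mathcal K_i(f)\lesssim A^2nmh^pg^q\lesssim c^2$. Lemmas 2 and 3 give $\mathcal R\gtrsim(nm)^{-2/(2+\beta)}$.

*Step 3: the term $\kappa_n$.* For $z\ge1$, let $h_z$ and $g_z$ be the smallest dyadic scales with $y_1\le z$ and $y_2\le z$. At $(h_z,g_z)$,
$$
\Lambda_1\asymp\Lambda_2\asymp z^{\theta-1},\qquad B\asymp z^{-1/\gamma}. \tag{12}
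$$
Let $\mathcal Z$ be a finite set of powers of $2^{p+q+2}$, so that the $h_z$ are distinct and the $g_z$ are distinct. With independent standard normal coefficients, put
$$
U(t,s)=c_0\sum_{z\in\mathcal Z}\Big\{h_z^{r_1}\sum_{Q\text{ of side }h_z}\xi_Q\Psi_Q(t)+g_z^{r_2}\sum_{P\text{ of side }g_z}\xi'_P\Phi_P(s)\Big\}.
$$
If $\mathcal Z$ is a singleton or $r_1<1$, then $\sum_zh_z^{2r_1}(1\wedge u/h_z)^2\lesssim u^{2r_1}$ for $u\ge0$, and likewise in space. So (C) holds for small $c_0$ if $\mathcal Z$ is a singleton or $r_1,r_2<1$.

Let $f=A_z\Psi_Q\otimes\Phi_P$, with sides $h_z$ and $g_z$. On the grid of a snapshot subject, $f$ equals $A_z\Psi_Q(T_{i1})\Phi_P$. By Lemma 3,
$$
\mathrm E\mathcal K_i(f)\lesssim A_z^2h_z^pg_z^{-2r_2}=A_z^2/\Lambda_1. \tag{13}
$$
For a monitored subject the bound is $A_z^2/\Lambda_2$. Thus $A_z^2=cz^{\theta-1}/n$, with $c$ small, makes the total divergence at most one.

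All these functions are orthogonal. By Lemma 2 and (12), their subsums lie in $\mathcal M$ if $\sum_zA_zz^{1/\gamma}$ is small. This is so for each of the following choices:

- $\mathcal Z=\{1\}$, for any $\theta$;
- a single $z$ with $z^{\theta-1+2/\gamma}\asymp n$, if $\theta>1$;
- all powers of $2^{p+q+2}$ in $[1,n^{\gamma/2}]$, if $\theta=1$ and $r_1,r_2<1$.

Lemma 3 gives $\mathcal R\gtrsim\sum_zA_z^2$. This is of order $n^{-1}$, $n^{-2/\{2+\gamma(\theta-1)\}}$ and $n^{-1}\log n$, respectively.

*Step 4: one cohort.* For snapshot subjects take $g=1$, $U=c_0\xi\Phi_{[0,1]^q}(s)$, $h\asymp n^{-1/(2\alpha_1+p)}$ and $A=ch^{\alpha_1}$. As in (13), the total divergence is $O(nA^2h^p)=O(c^2)$, so $\mathcal R\gtrsim A^2$. The other case is symmetric. □

**Remark 2.** When $\theta>1$, the inequalities $\theta-1<\theta_1\wedge\theta_2$ give $\gamma(\theta-1)<\min(p/\alpha_1,q/\alpha_2)$. For large $m$, combining the cohorts therefore improves on both by a power of $n$, whatever the value of $\theta$.

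**Remark 3.** Step 2 applies to any design with $N_iM_i\le m$. The bound $\mathcal R\gtrsim n^{-1}$ holds for every design, by Lemma 3 with $U$ a Gaussian multiple of a single test function. Hence, if $4r_1r_2>pq$, no other choice of grids with $m$ measurements per subject has a better rate than (8).

**Corollary 1** (Asymptotic normality). *In Theorem 2(i), suppose that $4r_1r_2>pq$, that $n_1/n$ converges, and that $\mu$ and the laws of $U$ and $\epsilon$ are fixed. If $n\tau^2\to0$ and $m\tau^\beta\to\infty$, then $n^{1/2}(\hat\mu_\tau-\mu)$ converges in distribution in $L^2$ to a centered Gaussian element.*

**Proof.** The bias is negligible by (5). By (10), the retained blocks outside a finite set $\mathcal F$ contribute at most a constant times $\sum_{(h,g)\notin\mathcal F}\Lambda+\tau^{-\beta}/m$ to the normalized mean squared error. Its limit superior tends to zero as $\mathcal F$ increases.

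Now fix $e$ and a snapshot subject. As $m\to\infty$, $J_i$ converges to $h^pg^{-2r_2}/(1+h^p)$. Given $T_{i1}$ and $Z_i$, the statistic $X_{ie}$ is a U-statistic of degree at most two in the pairs $(S_{ik},\epsilon_{i1k})$. It therefore differs from
$$
\tilde\psi(T_{i1})\int\phi(s)Z_i(T_{i1},s)\,ds
$$
by a centered variable with variance $O(1/m)$. The same holds for monitored subjects. The multivariate central limit theorem now applies to the coefficients in $\mathcal F$. The tail bound makes the Gaussian limits a Cauchy sequence in mean square, and the approximation theorem [3, Theorem 3.2] completes the proof. □

### 3.3. Unknown design densities

The lower bounds hold for known densities, so only the upper bounds need attention. We use the linear estimator with the smallest worst-case risk given the design, in the spirit of [9].

**Theorem 3** (Unknown densities). *Let Assumption 1 hold, and suppose that*
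$$
\beta+2\max(r_1/\alpha_1,\ r_2/\alpha_2)<2. \tag{14}
$$
*For each $\tau$ there is an estimator, not depending on $f_T$ or $f_S$, that satisfies the first bound in (4). The integrated upper bounds of Theorems 1 and 2 thus hold with unknown densities.*

**Proof.** Let $\mathcal L$ be a linear map from the response vector to the range of $\Pi_\tau$. Write $\mathcal L\mu$ for its value at the responses $\mu(T_{ij},S_{ik})$, and similarly $\mathcal L(U+\epsilon)$. Put
$$
\mathcal C(\mathcal L)=\sup_{\mu\in\mathcal M}\|\mathcal L\mu-\mu\|^2+\sup_{\text{(C),(D)}}\mathrm E\{\|\mathcal L(U+\epsilon)\|^2\mid\text{design}\}.
$$
This criterion bounds the conditional risk and does not involve the densities. It is finite and convex in $\mathcal L$, and lower semicontinuous in the design points. From a fixed dense sequence of matrices, select the first whose criterion is within $\tau^2$ of the infimum. This defines a measurable estimator.

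It remains to bound $\mathrm E\,\mathcal C(\mathcal L_0)$, where $\mathcal L_0$ is the map (3) built with the true densities. Lemma 1 bounds conditional second moments by functions of the design alone. The second supremum therefore has expectation $O(\sum_{B\ge\tau}V)$.

For the first supremum, fix $e$ in block $(h,g)$. For a deterministic function $F$, let $\Delta(F)=\hat c_e(F)-\langle F,e\rangle$. This is a sum over subjects of independent centered terms. By (5) and Parseval's identity, it suffices to prove that
$$
\mathrm E\sup_{\mu\in\mathcal M}\Delta(\mu)^2\lesssim h^pg^qV(h,g). \tag{15}
$$
The expansion of $\mu$ converges uniformly, and its part in block $(h',g')$ has norm $O\{B(h',g')\}$. By the Cauchy–Schwarz inequality,
$$
\sup_{\mu\in\mathcal M}|\Delta(\mu)|\lesssim\sum_{h',g'}B(h',g')\Big\{\sum_{e'\in\text{block }(h',g')}\Delta(e')^2\Big\}^{1/2}. \tag{16}
$$

Let $F=\sum_{e'}\xi_{e'}e'$, summed over block $(h',g')$, with standard normal coefficients independent of each other and of the design. The inner sum in (16) has expectation
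$$
\mathrm E\Delta(F)^2\le V^2\sum_iJ_i^2\,\mathrm EX_{ie}(F)^2 .
$$
The field $F$ satisfies the conditions of Lemma 1 with $\nu=2$ and
$$
L\asymp h'^{-p/2}g'^{-q/2}\max(h'^{-r_1},g'^{-r_2}).
$$
Indeed, on a dyadic cube of side $\delta<h'$ each basis function is a polynomial in $t$, with oscillation at most a constant times $\delta/h'$ times its supremum. For $\delta\ge h'$ the trivial bound suffices. The argument in space is the same.

Hence $\mathrm E\Delta(F)^2\lesssim L^2h^pg^qV$. By (14), $B(h',g')L\lesssim B(h',g')^c$ for some $c>0$, and this is summable over $(h',g')$. Minkowski's inequality in (16) proves (15). □

### 3.4. Covariance function and principal components

**Assumption 2.** The inequalities in (C) hold with $\|\cdot\|_4$ in place of $\|\cdot\|_2$, and $R(\cdot,x')\in\mathcal M$ for every $x'$.

The condition on $R$ follows from (C) when $\alpha_1=r_1$ and $\alpha_2=r_2$. Let $\bar\gamma=\max\{(p+2r_1)/\alpha_1,(q+2r_2)/\alpha_2\}$.

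**Theorem 4** (Covariance). *Let Assumptions 1 and 2 hold with $\sigma=1$ and known densities. Suppose that each subject has $(N_i,M_i)=(2,m)$ or $(m,2)$, with $m\ge2$ and at least $n/3$ subjects of each type.*

*(i) If $4r_1r_2>pq$ and $m\ge n^{\bar\gamma/2}$, there is a positive semidefinite estimator with $\mathrm E\|\hat R-R\|^2\lesssim n^{-1}$. Each eigenvalue is estimated with mean squared error $O(n^{-1})$. An eigenfunction whose eigenvalue is at distance $\Delta>0$ from the others is estimated, up to sign, with mean squared $L^2$ error $O(n^{-1}\Delta^{-2})$.*

*(ii) Let $\alpha_1=r_1<p$ and $\alpha_2=r_2<q$. If $4r_1r_2<pq$, there is $c>0$ such that the minimax value of $\mathrm E\|\hat R-R\|^2$ is at least $n^{-1+c}$ for all large $n$ and all $m$. If instead all subjects are of one type, such a bound holds whatever the sign of $4r_1r_2-pq$.*

**Proof.** (i) Take $\tau=n^{-1/2}$. From a subject of type $(2,m)$, form two grids of size $(1,\lfloor m/2\rfloor)$ that share no time and no location. Given $Z$, the data on these grids are independent. Compute $X_e$ from the first grid and $X'_{e'}$ from the second. By Lemma 1, $X_eX'_{e'}$ is unbiased for $\langle R^+,e\otimes e'\rangle$, where $R^+=R+\mu\otimes\mu$.

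On retained blocks we have $m\ge g^{-(q+2r_2)}$, so (9) gives $1/J\lesssim\Lambda_1$. Lemma 1 with $\nu=4$, together with Minkowski's inequality over the design, gives $\|\mathrm E(X_e^2\mid Z)\|_2\lesssim h^pg^q\Lambda_1$. By conditional independence and the Cauchy–Schwarz inequality,
$$
\mathrm E(X_eX'_{e'})^2\lesssim h^pg^q\Lambda_1(h,g)\;h'^pg'^q\Lambda_1(h',g').
$$
For the other type, the same holds with $\Lambda_2$.

For each pair of retained blocks, average the products over the cohort with the smaller bound. Call the resulting series estimator $\hat R^+$. Since $\theta<1$, we can choose $u$ with $\theta_2<u<1-\theta_1$. Bounding each minimum by a weighted geometric mean and using (11), the integrated variance is at most a constant times
$$
\frac1n\Big(\sum_{h,g}\Lambda_1^u\Lambda_2^{1-u}\Big)^2=\frac1n\Big(\sum_{h,g}y_1^{\theta_1+u-1}y_2^{\theta_2-u}\Big)^2\lesssim\frac1n .
$$
The sections of $R^+$ lie in $2\mathcal M$, so the bias is $O(\tau)$ by (5).

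Let $\hat\mu$ be the estimator (3) computed from the first grids and truncated to $[-1,1]$. Here $nV\lesssim\Lambda$ on the retained blocks, so
$$
\mathrm E\|\hat\mu\otimes\hat\mu-\mu\otimes\mu\|^2\le4\,\mathrm E\|\hat\mu-\mu\|^2\lesssim1/n .
$$
Let $\hat R$ be the projection of $\hat R^+-\hat\mu\otimes\hat\mu$ on the closed convex cone of symmetric positive semidefinite kernels. Projection does not increase the error. Finally, eigenvalue errors are at most $\|\hat R-R\|$, and eigenfunction errors are at most $2^{3/2}\|\hat R-R\|/\Delta$ up to sign [4, Lemmas 4.2 and 4.3].

(ii) For $N=2$ we have $v(w)\ge w^2/(2h^p)$ and $\pi_T(\delta)=\delta^p$. By (2),
$$
J(h,g;2,m)\lesssim\max\{1/\Lambda_1,\ h^{2(p-r_1)}\},
$$
and the symmetric bound holds for type $(m,2)$. If $\theta>1$, then (12) gives $V(h_z,g_z)\gtrsim z^{c_1}/n$ for some $c_1>0$. Balancing this against $B^2\asymp z^{-2/\gamma}$ yields $\rho\gtrsim n^{-1+c_2}$ with $c_2>0$. If all subjects are of type $(2,m)$, take $g=1$. Then $J\lesssim h^p+h^{2(p-r_1)}$, and the same conclusion follows. Type $(m,2)$ is symmetric.

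The proof of Theorem 1 now supplies a finite family of means with integral zero, a Gaussian $U$ with a fixed covariance $R_0$, and Gaussian errors. Over this family, every estimator of $\mu$ has maximal risk at least of order $\rho/\log^2n$.

Given data from this family, draw independent random signs $\zeta_i$ and form $Y'_{ijk}=\zeta_i(1+Y_{ijk})/4$. These data follow (1) with mean zero, subject effect $\zeta(1+\mu+U)/4$ and independent Gaussian errors. Assumptions 1 and 2 hold for them, and their covariance function is
$$
R'=\{(1+\mu)\otimes(1+\mu)+R_0\}/16 .
$$
Any estimator $\hat R'$ yields $\hat\mu(x)=\int(16\hat R'-R_0)(x,x')\,dx'-1$, with $\|\hat\mu-\mu\|\le16\|\hat R'-R'\|$. The lower bound transfers, and decreasing the exponent absorbs the logarithm. □

## 4. Examples

### 4.1. Comparison with subject weights

Take the setting of [7], with $p=q=1$, $\alpha_1=\alpha_2=2$ and $r_1=r_2=1$. In the design of Theorem 2(i),
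$$
\mathcal R\asymp n^{-1}+(nm)^{-2/3}.
$$
Thus $m\asymp n^{1/2}$ measurements on one line per subject give the rate of fully observed surfaces. Each cohort alone has risk at least of order $n^{-4/5}$. The densities need not be known, because the class is contained in the one with $r_1=r_2=3/4$, for which $\theta<1$ and (14) holds.

Now consider the local linear smoother with bandwidths $h_1,h_2$ and any deterministic weights satisfying $\sum_i\xi_iN_iM_i=1$. Fix an interior point $x$ where $R(x,x)>0$ and both pure second derivatives of $\mu$ are positive. Under the assumptions of [7, Theorem 1], the conditional bias has exact order $h_1^2+h_2^2$, and the conditional variance has exact order
$$
\sum_i\xi_i^2N_iM_i\,(N_i-1+h_1^{-1})(M_i-1+h_2^{-1}).
$$
With $H=h_1\vee h_2$, this sum is at least $\sum_i(\xi_im)^2/H\ge1/(nH)$. The asymptotic mean squared error is therefore at least of order $H^4+1/(nH)\gtrsim n^{-4/5}$. This covers the EW, DDW and SDW schemes of [7], and every other choice of subject weights. For $m\ge n^{1/2}$, the estimator (3) has pointwise mean squared error $O(n^{-1})$.

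### 4.2. A small second cohort

In the same setting, let $1\le n_2\le n_1$ and $m\ge n^{3/4}$. On blocks with $B^2\ge1/n$, (2) and (9) give
$$
V\asymp\min\Big\{\frac{g^2}{n_1h},\frac{h^2}{n_2g}\Big\}\le g\,n_1^{-2/3}n_2^{-1/3}.
$$
Also $\min\{h^4,1/(n_1h)\}\le n_1^{-4/5}$. The smaller of these two bounds is attained, up to a constant, at $g=1$ and $h\asymp\max\{n_1^{-1/5},(n_2/n_1)^{1/3}\}$. By Theorem 1, the minimax risk is
$$
\min\{n_1^{-4/5},\ n_1^{-2/3}n_2^{-1/3}\}
$$
up to logarithms. A monitored cohort of size $n_1^{2/5+c}$, for any $c>0$, already improves the exponent.

### 4.3. Other dimensions and rougher surfaces

For scalar time and $r_1=r_2=1$, the condition $4r_1r_2>pq$ covers lines, planes and volumes in space. For $p=q=1$ and $r_1=r_2=1/2$, the regularity of the Brownian sheet, the minimax risk for large $m$ is of exact order $n^{-1}\log n$.

## 5. Conclusion

The information that a subject carries about a mean surface depends on the resolution in both domains, and it is described by (2). Subjects that are sparse in different domains inform about different parts of the surface. Their combination can have a parametric rate although each group has a nonparametric one. One weight per subject does not capture this.

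Our estimators use the smoothness orders, and we have not studied adaptation. We have treated only $r_1,r_2\le1$. The logarithmic gap in Theorem 1, the case $\theta=1$ with $r_1\vee r_2=1$ in Theorem 2, and the smallest admissible $m$ in Theorem 4 remain open.

## Appendix A. Lemmas

For one subject and a function $e$ in block $(h,g)$, let $X$ be the statistic selected by (2). Write $X(F)$ and $X(\epsilon)$ for its values when the responses are $F(T_j,S_k)$ and $\epsilon_{jk}$.

**Lemma 1.** *Assume (A) and (D). Let $\nu\ge2$, and let $F$ be a measurable field independent of the design, with $\|F(x)\|_\nu\le L$. Suppose that $\|F(t,s)-F(t',s)\|_\nu\le L\delta^{r_1}$ whenever $t,t'$ lie in one dyadic cube of side $\delta$, and that the analogous condition holds in $s$ with $r_2$. Then $\mathrm E\{X(F)\mid F\}=\langle F,e\rangle$. Moreover, there are functions $\Xi_1,\Xi_2$ of the design, not depending on $F$ or on the error law, such that*
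$$
\mathrm E\{|X(F)|^\nu\mid\text{design}\}^{2/\nu}\le L^2\Xi_1,\qquad \mathrm E\{X(\epsilon)^2\mid\text{design}\}\le\Xi_2,\qquad \mathrm E(\Xi_1+\Xi_2)\lesssim h^pg^q/J .
$$

**Proof.** Let $n_Q$ and $n_P$ count the times in $Q$ and the locations in $P$. They are independent, with $\mathrm En_Q^2\lesssim a(1+a)$ and $\mathrm En_P^2\lesssim b(1+b)$.

The statistic $X^0$ is clearly unbiased. By Minkowski's inequality, we may take $\Xi_1\asymp(h^pg^q)^{-1}(n_Qn_P)^2/(NM)^2$, so that $\mathrm E\Xi_1\lesssim h^pg^q(1+1/a)(1+1/b)$. Let $\Xi_2$ be $\sigma^2$ times the sum of the squared coefficients of the errors. Then $\mathrm E\Xi_2\lesssim\sigma^2/(NM)=h^pg^q\sigma^2/(ab)$. The total is $O\{h^pg^qv(1)\}$.

For $X^{T,\delta}$, the conditional mean given $F$ is
$$
\iiint\psi(t)\,\delta^{-p}1_{Q_\delta}(t')\,\phi(s)\{F(t,s)-F(t',s)\}\,dt\,dt'\,ds=\langle F,e\rangle,
$$
because $\int\psi=0$. Put $y=N\delta^p\ge a$, and let $n_2^*$ count the pairs $j\ne l$ with $T_j\in Q$ and $T_l\in Q_\delta$. Expanding the square according to the coincidences among the four indices gives
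$$
\mathrm E(n_2^*)^2\lesssim a^2y^2+ay^2+a^2y+ay=a(1+a)y(1+y).
$$
By Minkowski's inequality, we may take $\Xi_1\asymp\delta^{2r_1-2p}(h^pg^q)^{-1}(n_2^*n_P)^2/(N^4M^2)$. Then
$$
\mathrm E\Xi_1\lesssim h^pg^q\,\delta^{2r_1}(1+1/a)(1+1/b)(1+1/y).
$$

The coefficient of $\epsilon_{jk}$ is
$$
\frac{\tilde\phi(S_k)}{N(N-1)M}\sum_{l\ne j}\{\tilde\psi(T_j)\chi(T_l)-\tilde\psi(T_l)\chi(T_j)\}.
$$
We have $\mathrm E\tilde\psi^2+\mathrm E\tilde\phi^2\lesssim1$ and $\mathrm E\chi^2\lesssim\delta^{-p}$. In addition,
$$
\mathrm E\Big\{\sum_{l\ne j}\chi(T_l)\Big\}^2\lesssim N^2(1+1/y),\qquad \mathrm E\Big\{\sum_{l\ne j}|\tilde\psi(T_l)|\Big\}^2\lesssim N(1+a).
$$
Since $\delta^{-p}N(1+a)\le N^2(1+1/y)$, each coefficient has second moment $O\{(1+1/y)/(NM)^2\}$. With $\Xi_2$ defined as before, $\mathrm E\Xi_2\lesssim\sigma^2(1+1/y)/(NM)$.

Finally, $1+1/y\le2/\pi_T(\delta)$, so the total is $O\{h^pg^qv(\delta^{r_1})/\pi_T(\delta)\}$. Location contrasts are symmetric. □

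**Lemma 2.** *There are pairwise orthogonal functions $\Psi_Q$, indexed by all dyadic cubes of $[0,1]^p$, with the following properties. If $Q$ has side $h$, then $\Psi_Q$ is supported in $Q$, has Lipschitz constant $O(1/h)$, and satisfies $|\Psi_Q|\le1$, $\int\Psi_Q=0$ and $\|\Psi_Q\|^2\asymp h^p$. There are analogous functions $\Phi_P$ in space. For a constant $c>0$, every sum of distinct products $cB(h,g)\,\Psi_Q\otimes\Phi_P$ with sides $h$ and $g$ belongs to $\mathcal M$.*

**Proof.** By [8], there is a function $\psi_0\in C^{d+1}$ with integral zero, supported in $[0,2^k]$ for some $k$, whose dyadic dilates and translates are orthogonal. Let $\Psi(t)$ be a small constant times $\prod_{l=1}^p\psi_0(2^kt_l)$. Put $\Psi_Q(t)=\Psi\{(t-t_Q)/h\}$, where $t_Q$ is the lower corner of $Q$. These functions are products of dyadic dilates and translates of $\psi_0$, so they are orthogonal. At one scale their supports have disjoint interiors. A sum of distinct products therefore has Hölder norms $O(h^{-\alpha_1})$ in $t$ and $O(g^{-\alpha_2})$ in $s$. □

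**Lemma 3.** *Let $U$ be a Gaussian field satisfying (C), and let the errors be $\mathcal N(0,\sigma^2)$. Let $\mathcal K_i(f)$ be the Kullback–Leibler divergence, given the design, between the laws of the responses of subject $i$ under the means $f$ and $0$.*

*(i) If $\sigma>0$, then $\mathcal K_i(f)\le\sum_{j,k}f(T_{ij},S_{ik})^2/(2\sigma^2)$. If $U$ has an independent summand $w\xi G$, with $\xi$ standard normal and $G$ deterministic, and $f=cG$ on the grid of subject $i$, then $\mathcal K_i(f)\le c^2/(2w^2)$.*

*(ii) Let $f_1,\dots,f_K$ be orthogonal, with all subsums in $\mathcal M$ and $\sum_i\mathrm E\mathcal K_i(f_k)\le1$ for each $k$. Then every estimator, randomized or not, has maximal risk over these subsums at least a constant times $\sum_k\|f_k\|^2$.*

**Proof.** Adding $f$ to the responses amounts to shifting the errors or, in the second case, to shifting $\xi$ by $c/w$. The data processing inequality gives (i).

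Part (ii) is Assouad's argument [19, Chapter 2]. For $\mu_\omega=\sum_k\omega_kf_k$ with $\omega\in\{0,1\}^K$, Bessel's inequality gives
$$
\|\hat\mu-\mu_\omega\|^2\ge\sum_k\|f_k\|^2\big(\langle\hat\mu,f_k\rangle/\|f_k\|^2-\omega_k\big)^2 .
$$
By shift invariance, two laws whose indices differ only in coordinate $k$ have divergence $\sum_i\mathrm E\mathcal K_i(f_k)\le1$. By Pinsker's inequality, their total variation distance is at most $2^{-1/2}$. Averaging over $\omega$ bounds the expectation of each squared bracket below by $(1-2^{-1/2})/8$. □
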